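# On the number of components that decide Candecomp/Parafac and Indscal uniqueness with full column rank in one mode

Claude

*Autonomous unpublished manuscript*

## Abstract

A Candecomp/Parafac (CP) decomposition expresses a three-way array as a sum of $R$ rank-1 arrays, with component matrices $A$, $B$ and $C$. When $C$ has full column rank, simple necessary and sufficient uniqueness conditions are known for $\operatorname{rank}(A)\ge R-1$. We consider $\operatorname{rank}(A)=R-c$ for any $c\ge1$, assuming that $C$ has full column rank and that any two columns of $B$ are linearly independent. We ask how many components must be retained to decide uniqueness when the others are projected out of $A$. For stable uniqueness, meaning uniqueness that survives all small complex perturbations of $A$ and $B$, the worst-case number is exactly $3c$. For ordinary uniqueness, real or complex, it lies between $c(c-1)/2$ and $\frac52c^2+3c$. In both cases the components are found by linear algebra. We also show that stable uniqueness is equivalent to full column rank of a linearization of degree $\lceil20\sqrt c\rceil+4$, whatever the value of $R$, and that the order $\sqrt c$ is optimal. For Indscal, ordinary uniqueness is decided by a submatrix of $A$ with at most $3c$ columns.

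## 1. Introduction

The CP model of Carroll and Chang [3] and Harshman [12] has the fitted array

$$\underline X=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1.1}$$

Its component matrices $A$ $(I\times R)$, $B$ $(J\times R)$ and $C$ $(K\times R)$ have entries in $\mathbb F=\mathbb R$ or $\mathbb C$. The decomposition is essentially unique if $\underline X$ determines the $R$ terms up to order. Let $r_A$ be the rank of $A$. The k-rank $k_A$ is the largest $k$ such that any $k$ columns of $A$ are linearly independent. Kruskal [15] proved uniqueness when $k_A+k_B+k_C\ge2R+2$.

We assume throughout that $R\ge2$, that $C$ has full column rank, and that $k_B\ge2$. The last assumption is necessary for uniqueness. Put $M(d)=A\operatorname{diag}(d)B^T$, and let $\omega(d)$ count the nonzero entries of $d\in\mathbb F^R$. Jiang and Sidiropoulos [13] showed that (1.1) is essentially unique if and only if

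$$\operatorname{rank}M(d)\le1\quad\text{implies}\quad\omega(d)\le1. \tag{1.2}$$

We then call the pair $(A,B)$ *unique* over $\mathbb F$. We call it *stably unique* if all complex pairs in a neighborhood of it are unique over $\mathbb C$.

The $2\times2$ minors of $M(d)$ are linear combinations of the products $d_gd_h$ with $g<h$. Full column rank of their coefficient matrix $U$ implies (1.2); see [13] and De Lathauwer [5]. Since this condition is open, it implies stable uniqueness.

Let $c=R-r_A$ be the corank of $A$. Stegeman [20] settled the cases $c\le1$. For $c=0$ the pair is always unique. For $c=1$, consider the components that take part in the linear dependence in $A$. The pair is unique exactly when three of them have independent columns in $B$, and this is equivalent to full column rank of $U$. He noted that $c=2$ already calls for a long case analysis.

Later work relaxed the sufficient conditions; see Domanov and De Lathauwer [8,9], Lovitz and Petrov [17], and Sivan [19] for an algorithmic version of the latter. Analogues of $U$ of higher degree appear in [9] and in Johnston et al. [14]. For spaces of $I\times J$ matrices without rank-1 elements, Derksen et al. [6, Theorem 1.10] showed that the worst-case degree is $\min(I,J)$. That bound does not improve when $c$ is small.

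We read Stegeman's result as saying that, for $c=1$, three components account for uniqueness, however large $R$ is. This suggests the following question. Call $F\subseteq\{1,\dots,R\}$ *admissible* if $|F|\ge2$ and the columns $a_k$, $k\notin F$, are linearly independent. Let $P$ be a matrix whose null space is their span, and define the *reduced pair*

$$A_F=[Pa_j]_{j\in F},\qquad B_F=[b_j]_{j\in F}. \tag{1.3}$$

Uniqueness of a reduced pair implies uniqueness of $(A,B)$, as we show in Section 2. How large must $F$ be for the converse to hold?

In the worst case, the answer is exactly $3c$ for stable uniqueness, but of order $c^2$ for ordinary uniqueness. The first result leads to a necessary and sufficient rank condition for stable uniqueness whose degree has order $\sqrt c$. None of these bounds involves $R$, $I$ or $J$. We know of no published bounds of this kind for $c\ge2$.

Section 2 reformulates (1.2). Sections 3 and 4 treat stable and ordinary uniqueness, and Section 5 gives the rank condition. Section 6 concerns Indscal, and Section 7 discusses the results.

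## 2. Structure of the uniqueness condition

From now on $c\ge1$. Let the columns of the $R\times c$ matrix $N$ be a basis of the null space of $A$, and let $n_j^T$ be its rows. These rows form the Gale transform of $A$; see [10]. Vectors $v_1,\dots,v_R\in\mathbb F^J$ satisfy

$$\sum_j a_jv_j^T=O\quad\Longleftrightarrow\quad v_j=Tn_j\ \text{ for all }j\text{ and some }J\times c\text{ matrix }T. \tag{2.1}$$

Consider pairs $(y,T)$ with $y\neq0$ and with at least one column of $T$ outside $\operatorname{span}(y)$. Such a pair is a *strong solution* if

$$Tn_j\in\operatorname{span}(b_j,y) \tag{2.2}$$

for all $j$. It is a *weak solution* if

$$Tn_j,\ b_j,\ y\ \text{ are linearly dependent} \tag{2.3}$$

for all $j$. The two conditions differ only when $b_j$ is proportional to $y$, which happens for at most one $j$.

**Lemma 2.1.** *The pair $(A,B)$ is unique over $\mathbb F$ if and only if there is no strong solution over $\mathbb F$.*

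**Proof.** Suppose that $M(d)=xy^T$ with $y\ne0$ and $\omega(d)\ge2$. Write $x=A\xi$. The vectors $v_j=d_jb_j-\xi_jy$ satisfy (2.1). Since $k_B\ge2$, one of them lies outside $\operatorname{span}(y)$. This gives a strong solution.

Conversely, write a strong solution as $Tn_j=d_jb_j-\xi_jy$, taking $d_j=0$ if $b_j$ is proportional to $y$. Then $d\ne0$ and $M(d)=A\xi y^T$. If $\omega(d)\ge2$, then (1.2) fails. If only $d_r$ is nonzero, then $a_r=0$, and (1.2) fails for $e_r+e_j$ with any $j\ne r$. □

Next we define the higher analogues of $U$. In $S=\mathbb C[d_1,\dots,d_R]$, let $\mathcal I$ be the ideal generated by the $2\times2$ minors of $M(d)$. Let $\mathcal H\supseteq\mathcal I$ be generated by the $d_gd_h$ with $g<h$. A subscript on a ring or an ideal denotes a degree.

For $p\ge2$, multiply each minor by each monomial of degree $p-2$, and let $U_p$ be the coefficient matrix of these products. Its columns are indexed by the monomials of degree $p$ other than $d_1^p,\dots,d_R^p$. Thus $U_2=U$, and $U_p$ has full column rank if and only if $\mathcal I_p=\mathcal H_p$. This property passes from $p$ to $p+1$.

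**Lemma 2.2.** *The following are equivalent:*

1. *$(A,B)$ is stably unique;*
2. *there is no weak solution over $\mathbb C$;*
3. *$U_p$ has full column rank for some $p$.*

**Proof.** Condition 3 is open and implies (1.2) over $\mathbb C$. Hence it implies condition 1.

Let $(y,T)$ be a weak solution. If it is not strong, then (2.2) fails at a single index $r$, with $b_r$ proportional to $y$. Replacing $b_r$ by $b_r+tTn_r$, for any small $t\ne0$, makes it strong. By Lemma 2.1, condition 1 implies condition 2.

Assume condition 2. By Lemma 2.1, the projective zeros of $\mathcal I$ are $e_1,\dots,e_R$, and no $a_r$ is zero. A nonzero tangent vector to this zero scheme at $e_r$ is a vector $d\neq0$ with $d_r=0$ and

$$M(d)=a_rw^T+xb_r^T$$

for some $w$ and $x$. Here $x=A\xi$ for some $\xi$. Put $v_r=-w-\xi_rb_r$, and $v_j=d_jb_j-\xi_jb_r$ for $j\ne r$. By (2.1), these vectors give a weak solution with $y=b_r$, which is excluded. Thus the scheme is reduced. Therefore $\mathcal I$ and $\mathcal H$ define the same projective scheme and agree in large degrees. □

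The columns $a_k$, $k\notin F$, are independent exactly when the $n_j$, $j\in F$, span $\mathbb F^c$. In that case the rows of $N$ indexed by $F$ form a null space matrix for $A_F$. Hence **passing to a reduced pair amounts to imposing (2.2) or (2.3) for $j\in F$ only.** In particular, if a reduced pair is unique or stably unique, then so is $(A,B)$.

## 3. Stable uniqueness

Our first result extends the three components of Stegeman's criterion to every corank.

**Theorem 3.1.** *Let $k_B\ge2$ and $r_A=R-c$ with $c\ge1$. There is an admissible set $F_0$ with $|F_0|\le3c$ such that $(A,B)$ is stably unique if and only if $(A_{F_0},B_{F_0})$ is stably unique. For every $c$, the number $3c$ is best possible.*

We prove a stronger statement. Let $\Pi$ be a $3\times J$ matrix of independent indeterminates.

**Proposition 3.2.** *Let $F_0$ index a maximal linearly independent subset, over $\mathbb C(\Pi)$, of the $3c$-dimensional vectors*

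$$n_j\otimes\Pi b_j,\qquad j=1,\dots,R. \tag{3.1}$$

*Then the $n_j$ with $j\in F_0$ span $\mathbb C^c$. If a complex pair $(y,T)$ satisfies (2.3) for $j\in F_0$, then it satisfies (2.3) for all $j$.*

Together with Lemma 2.2, this gives the first assertion of Theorem 3.1, after adding an index if $|F_0|=1$. To compute $F_0$, apply Gaussian elimination to (3.1) with $\Pi$ drawn from a distribution with a density. The result is correct with probability one.

Section 3.1 proves the proposition. Section 3.2 contains examples, the first of which proves sharpness.

### 3.1. Proof of Proposition 3.2

We use the generic projection technique of Lovász [16]. For each $j$ there are $\lambda_i\in\mathbb C(\Pi)$ with

$$n_j\otimes\Pi b_j=\sum_{i\in F_0}\lambda_i\,n_i\otimes\Pi b_i. \tag{3.2}$$

Since $\Pi b_j\ne0$, a linear form that vanishes on all $n_i$, $i\in F_0$, also vanishes on $n_j$. This proves the spanning statement.

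Now apply the linear functional $n\otimes q\mapsto\det[\Pi Tn,\ q,\ \Pi y]$ to (3.2). Every term on the right is sent to zero. Hence $\det(\Pi[Tn_j,\ b_j,\ y])$ is the zero polynomial in $\Pi$, which gives (2.3). □

### 3.2. Examples

Let

$$A=I_c\otimes\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad B=I_{3c}.$$

We may take $n_j=\pm e_i$ for the three indices $j$ in block $i$. If $Te_i\notin\operatorname{span}(y)$, then (2.3) places three independent columns of $B$ in the plane spanned by $Te_i$ and $y$. Hence there is no weak solution, and the pair is stably unique.

Now omit one index of block $i$, and let $s,t$ be the other two. Then $y=b_s$ and $T=b_te_i^T$ satisfy (2.2) for all remaining indices. Thus no proper reduced pair is unique. This completes the proof of Theorem 3.1.

Unique pairs need not be stably unique. Stegeman and Ten Berge [21] proved uniqueness for

$$A=\begin{bmatrix}1&0&0&1&1\\0&1&0&1&2\\0&0&1&1&3\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0&1&1\\0&1&0&1&3\\0&0&1&1&5\end{bmatrix}.$$

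Take $n_j=(1,j)^T$ for $j\le3$, $n_4=-e_1$ and $n_5=-e_2$. A weak solution is given by $y=b_4$ and the matrix $T$ with columns $(4,1,0)^T$ and $(-2,-1,0)^T$. Therefore no $U_p$ has full column rank. Replacing $b_4$ by $(1+4t,\,1+t,\,1)^T$ destroys uniqueness for all small $t\ne0$.

## 4. Ordinary uniqueness

Without stability, a number of components linear in $c$ no longer suffices.

**Theorem 4.1.** *Let $(A,B)$ be unique over $\mathbb F$, with $r_A=R-c$ and $c\ge1$. Then some reduced pair with at most $\frac52c^2+3c$ components is unique over $\mathbb F$.*

*For every $c\ge2$ there is a real pair with $r_A=R-c$, unique over both fields, all of whose unique reduced pairs have at least $c(c-1)/2$ components.*

Let $\Omega$ be the set of indices $k$ for which there is a weak solution $(b_k,T_k)$ over $\mathbb F$ with

$$T_kn_k\notin\operatorname{span}(b_k). \tag{4.1}$$

For fixed $y=b_k$, condition (2.3) is linear in $T$. Hence $\Omega$ is found by solving $R$ linear systems.

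**Proposition 4.2.** *Let $k_B\ge2$ and $F=F_0\cup\Omega$. Then $(A,B)$ is unique over $\mathbb F$ if and only if $|\Omega|\le\frac52c^2$ and $(A_F,B_F)$ is unique over $\mathbb F$.*

This gives the upper bound of Theorem 4.1. We prove it in Section 4.1, and we prove the lower bound in Section 4.2.

### 4.1. Proof of Proposition 4.2

Sufficiency was noted in Section 2. Suppose that $(A,B)$ is unique. By Proposition 3.2, a strong solution for $F$ is a weak solution for all indices. By uniqueness, it violates (2.2) at some $k$. But then $k\in\Omega\subseteq F$, a contradiction. Hence $(A_F,B_F)$ is unique, and it remains to bound $|\Omega|$.

*Step 1: equations for $y$.* Reorder the components and choose $N$ such that $n_j=e_j$ for $j\le c$. Substitute $T=[u_1b_1,\dots,u_cb_c]$ in (2.3). This gives a system $\Theta(y)u=0$, where $\Theta(y)$ has $c$ columns and is linear in $y$. Let $Y\subseteq\mathbb P^{J-1}$ be the common zero set of its $c\times c$ minors.

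For $k\in\Omega$ we have $b_k\in Y$. If $k\le c$, take $u=e_k$. If $k>c$, subtract multiples of $b_k$ from the columns of $T_k$ to bring it into the above form.

On the other hand, any $\mathbb F$-point of $Y$ different from all $b_j$ gives a strong solution. Thus $Y$ has finitely many $\mathbb F$-points.

*Step 2: projection to the plane.* Let $\mathbb K$ be the algebraic closure of $\mathbb C(\Pi)$. The vectors $q_k=\Pi b_k$ define distinct points of $\mathbb P^2(\mathbb K)$. Define an $|\Omega|\times c$ matrix $\Psi(q)$, linear in $q\in\mathbb K^3$, by

$$\Psi(q)n=\big(\det[\Pi T_ln,\ q_l,\ q]\big)_{l\in\Omega}.$$

Let $\rho\le c$ be its maximal rank.

Fix $k\in\Omega$. By (2.3) we have $\Psi(q_k)n_k=0$. Row $k$ of $\Psi(q_k)$ is zero. By (4.1), entry $k$ of $\Psi(q)n_k$ is nonzero for some $q$. Thus $\Psi(q)$ maps a null vector of $\Psi(q_k)$ outside the column space of $\Psi(q_k)$. It follows that $\Psi(q_k+tq)$ has larger rank than $\Psi(q_k)$ for general $t$.

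Hence all $\rho\times\rho$ minors of $\Psi$ vanish at every $q_k$, $k\in\Omega$. Let their greatest common divisor have degree $e$. By Bézout's theorem, at most $(c-e)^2$ of these points lie off the curve defined by this divisor.

*Step 3: points on a curve.* Let $f$ be an irreducible factor of the divisor, of degree $m\le c$, with curve $\mathcal C$. We claim that at most $2cm$ of the $q_k$, $k\in\Omega$, are smooth points of $\mathcal C$. Suppose that there are more.

Extend $\delta_{ij}=\partial/\partial\Pi_{ij}$ to a derivation of $\mathbb K$. Let $f^{ij}$ be obtained by applying $\delta_{ij}$ to the coefficients of $f$, and let $f_1,f_2,f_3$ be the partial derivatives of $f$. Differentiating $f(\Pi b_k)=0$ gives

$$f^{ij}(q_k)+f_i(q_k)\,b_{jk}=0, \tag{4.2}$$

where $b_{jk}$ is entry $j$ of $b_k$.

Therefore the forms $f^{ij}f_{i'}-f^{i'j}f_i$, of degree $2m-1$, vanish at more than $m(2m-1)$ points of $\mathcal C$. Hence they vanish on $\mathcal C$. So

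$$z_j=-f^{ij}/f_i$$

is a rational section of $\mathcal O_{\mathcal C}(1)$, the same for every $i$ with $f_i\not\equiv0$ on $\mathcal C$.

This section has no poles on the normalization of $\mathcal C$, by a classical computation for families of plane curves (compare [7]). Let $q(\tau)\in\mathbb K[[\tau]]^3$, with $q(0)\ne0$, parametrize a branch. Applying $\delta_{ij}$ coefficientwise to $f(q(\tau))=0$ yields

$$f^{ij}(q(\tau))=-\nabla f(q(\tau))^T\,\delta_{ij}q(\tau).$$

Choose $i$ such that $f_i(q(\tau))$ has the smallest order in $\tau$. The identity shows that $z_j$ is regular on the branch.

Thus $z=(z_1,\dots,z_J)$ consists of sections of a line bundle of degree $m$. By (4.2), $z(q_k)=b_k$ at each of our smooth points. The image of $z$ is therefore an irreducible curve $\mathcal D$ of degree at most $m$ that contains more than $2cm$ points $b_k$ of $Y$. Since $Y$ is defined by forms of degree $c$, Bézout's theorem gives $\mathcal D\subseteq Y$.

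These $b_k$ number more than $m^2$, so a form of degree $m$ vanishes on them exactly when it vanishes on $\mathcal D$. A curve of degree at most $m$ is the common zero set of the forms of degree $m$ that vanish on it. Hence $\mathcal D$ is defined over $\mathbb F$.

The curve $\mathcal D$ has at most $(m-1)(m-2)/2$ singular points, so some $b_k$ is a smooth point of it. Thus $\mathcal D$ has infinitely many $\mathbb F$-points, also when $\mathbb F=\mathbb R$. This contradicts Step 1 and proves the claim.

*Step 4: counting.* The curve $\mathcal C$ has at most $(m-1)(m-2)/2\le cm/2$ singular points. It therefore contains at most $\frac52cm$ of the $q_k$. Summing over the irreducible factors gives

$$|\Omega|\le(c-e)^2+\tfrac52ce\le\tfrac52c^2.\qquad\square$$

### 4.2. An example

Let $J=3$ and $c\ge2$. Take real linear forms $\ell_1,\dots,\ell_c$ defining distinct lines in $\mathbb P^2$, no three concurrent. Let $\mathcal K$ be the space of bilinear forms

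$$\Phi(u,b)=\sum_{i=1}^c\lambda_iu_i\ell_i(b),\qquad \sum_i\lambda_i=0. \tag{4.3}$$

For $b$ off the lines, put $n(b)=(1/\ell_1(b),\dots,1/\ell_c(b))^T$.

Suppose that a bilinear form $\sum_iu_iL_i(b)$ vanishes at all $(n(b),b)$. Then $\sum_iL_i/\ell_i=0$, so $\ell_i$ divides $L_i$ for every $i$, and the form lies in $\mathcal K$. Since $\dim\mathcal K=c-1$, we can choose $2c+1$ real pairs $(n(b),b)$ whose common annihilator is exactly $\mathcal K$.

For each $i<j$, add the pair $(e_i+e_j,\,y_{ij})$, where $y_{ij}$ is the intersection point of lines $i$ and $j$. These pairs are also annihilated by $\mathcal K$. Use all the pairs as the rows of $N$ and the columns of $B$. Then $N$ has rank $c$ and $k_B\ge2$. Let $A$ be a real matrix whose null space is the column space of $N$.

Through $\Phi(u,b)=\det[Tu,\ b,\ y]$, weak solutions correspond to nonzero $\Phi\in\mathcal K$ with $\Phi(\cdot,y)=0$. The last condition says that $\lambda_i\ell_i(y)=0$ for all $i$. Up to scaling, the only possibilities are

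$$y=y_{ij},\qquad \Phi=u_i\ell_i-u_j\ell_j.$$

Here $\Phi(e_i+e_j,\cdot)=\ell_i-\ell_j\neq0$. So this solution violates (2.2) at the component $(e_i+e_j,y_{ij})$, and at no other.

Hence $(A,B)$ is unique over both fields, and every unique reduced pair retains all $c(c-1)/2$ added components. This completes the proof of Theorem 4.1.

## 5. A necessary and sufficient rank condition

For $c\le1$, the matrix $U_2$ decides uniqueness [20]. For larger $c$ we obtain the following.

**Theorem 5.1.** *Let $k_B\ge2$, $r_A=R-c$ with $c\geq1$, and $p\ge20\sqrt c+4$. The following are equivalent:*

1. *$(A,B)$ is stably unique;*
2. *$U_p(A,B)$ has full column rank;*
3. *$U_p(A_{F_0},B_{F_0})$ has full column rank.*

*For each $c=m^2-m-1$ with $m\ge4$, there are real stably unique pairs for which $U_{m-2}$ has dependent columns. Hence the order $\sqrt c$ cannot be improved.*

The matrix in condition 3 has at most $(3c)^p$ columns, regardless of $R$. The theorem rests on Theorem 3.1 and two auxiliary results.

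**Proposition 5.2.** *If $F$ is admissible and $U_p(A_F,B_F)$ has full column rank, then so does $U_p(A,B)$.*

**Proposition 5.3.** *For a stably unique pair with $R$ components, $U_p$ has full column rank for $p\ge4\nu$, where $\nu=\lfloor\sqrt{8R}\rfloor+1$.*

Indeed, $4\sqrt{24c}+4\le20\sqrt c+4$. So Proposition 5.3, applied to the reduced pair of Theorem 3.1, shows that condition 1 implies condition 3. Proposition 5.2 and Lemma 2.2 give the other implications. The examples are in Section 5.3.

We work over $\mathbb C$, with $Q=S/\mathcal I$ and $H=\mathcal H/\mathcal I$. Write $\langle x,y\rangle$ for the linear form $x^TM(d)y$. For subspaces $Z\subseteq\mathbb C^I$ and $Z'\subseteq\mathbb C^J$, let $\langle Z,Z'\rangle$ be the span of these forms. Products of subspaces also denote spans. In $Q$ we have

$$\langle x,y\rangle\langle x',y'\rangle=\langle x,y'\rangle\langle x',y\rangle. \tag{5.1}$$

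We use the following standard facts; see [2].

* **(F1)** The ring of a generic $k\times J$ matrix modulo its $2\times2$ minors is Cohen–Macaulay of dimension $k+J-1$, with $h$-vector $h_p=\binom{k-1}{p}\binom{J-1}{p}$.
* **(F2)** A normal affine semigroup ring generated in degree one, of dimension $s\ge1$, is Cohen–Macaulay and has $h_p=0$ for $p\ge s$.
* **(F3)** Let a Cohen–Macaulay ring of dimension $s$ be generated in degree one. A finite-dimensional quotient of it by linear forms has dimension at most $h_p$ in degree $p$. A quotient by $s$ linear forms has dimension at least $h_p$ in degree $p$.

### 5.1. Proof of Proposition 5.2

Let $\mathcal F$ be the span of the $d_j$ with $j\in F$, and let $X$ be the row space of $P$. For $k\notin F$, choose $x_k$ with $x_k^Ta_k=1$ and $x_k^Ta_l=0$ for the other $l\notin F$. Then

$$\langle x_k,y\rangle\in(y^Tb_k)\,d_k+\mathcal F.$$

Put $b_k^\perp=\{y:y^Tb_k=0\}$. We claim that $\langle X,b_k^\perp\rangle=\mathcal F$. Otherwise some $d\ne0$ supported on $F$ has $PM(d)=xb_k^T$ for some $x$. Uniqueness of the reduced pair makes $d$ a multiple of some $e_j$, and gives $Pa_j\ne0$. Then $b_j$ is proportional to $b_k$, contrary to $k_B\ge2$.

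Take $x\in X$, $y\in b_k^\perp$, and $y'$ with $y'^Tb_k=1$. By (5.1),

$$\langle x_k,y'\rangle\langle x,y\rangle=\langle x_k,y\rangle\langle x,y'\rangle\in\mathcal F^2.$$

The claim now gives $d_k\mathcal F\subseteq\mathcal F^2$, so $Q_1\mathcal F=\mathcal F^2$ in $Q$.

For distinct $k,l\notin F$, choose $y,y'$ dual to $b_k,b_l$. Then $\langle x_k,y\rangle\langle x_l,y'\rangle=\langle x_k,y'\rangle\langle x_l,y\rangle$ shows that $d_kd_l\in\mathcal F^2$. Hence $H_2\subseteq\mathcal F^2$, and $H_p\subseteq\mathcal F^p$.

Every element of $H_p$ is thus represented by a form in the variables of $F$. Since $\mathcal I\subseteq\mathcal H$, this form contains no pure powers. By hypothesis, it lies in the ideal of the minors of $PM(d)$, which is contained in $\mathcal I$. Therefore $H_p=0$. □

### 5.2. Proof of Proposition 5.3

**Lemma 5.4.** *Let $\langle\cdot,\cdot\rangle$ be a bilinear map from $\mathbb C^I\times\mathbb C^J$ to a space of dimension at most $R$. There are subspaces $G\subseteq Z\subseteq\mathbb C^I$ and $G'\subseteq Z'\subseteq\mathbb C^J$ with $\langle G,G'\rangle=\langle Z,Z'\rangle$, such that the codimensions $k,k'$ of $Z,Z'$ satisfy*

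$$k+k'\le\nu-1,\qquad k+k'+\dim G+\dim G'\le\nu+1.$$

**Proof.** Choose $Z,Z'$ to minimize $k+k'+\sqrt{8w}$, where $w=\dim\langle Z,Z'\rangle$. The minimum is at most $\sqrt{8R}$. Let $G$ and $G'$ each be spanned by $m=\lceil\sqrt{2w}\rceil$ general vectors of $Z$ and $Z'$. The two inequalities follow.

View the dual space $\Lambda$ of $\langle Z,Z'\rangle$ as a space of bilinear forms on $Z\times Z'$. We must show that no nonzero element of $\Lambda$ vanishes on $G\times G'$.

Let $\Lambda_\rho$ be the cone of forms of rank $\rho\ge1$. At a form with left and right kernels $Z_1$ and $Z_1'$, every tangent vector to $\Lambda_\rho$ vanishes on $Z_1\times Z_1'$. Minimality gives

$$\sqrt{8\dim\langle Z_1,Z_1'\rangle}\ge\sqrt{8w}-2\rho.$$

Hence $\dim\Lambda_\rho\le\rho m-\rho^2/2$ for $\rho\le\sqrt{2w}$. For the other values we have $\rho\ge m$ and $\dim\Lambda_\rho\le w\le m^2/2$.

Fix a form of rank $\rho$. Consider the choices of the $2m$ vectors on which it vanishes and for which the first $m$ vectors have rank $a$ modulo $Z_1$. These choices have codimension

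$$(\rho-a)(m-a)+am.$$

This is always at least $\rho m-\rho^2/4$, and it is at least $3m^2/4$ when $\rho\ge m$. In both cases it exceeds the dimension of the projectivization of $\Lambda_\rho$. So a general choice works for all forms at once. □

Let $\ell=d_1+\dots+d_R$ and $\bar Q=Q/(\ell)$. By (1.2), $\bar Q$ is finite-dimensional and the forms $\langle x,y\rangle$ span $\bar Q_1$. Apply Lemma 5.4 with values in $\bar Q_1$.

*Step 1.* The ring $\bar Q/\langle Z,\mathbb C^J\rangle\bar Q$ is a quotient by linear forms of the ring in (F1), or is $\mathbb C$ if $k=0$. By (F3), it vanishes from degree $\max(k,1)$ on. The analogous statement holds for $Z'$.

By (5.1), $\langle Z,\mathbb C^J\rangle\langle\mathbb C^I,Z'\rangle=\langle G,G'\rangle\bar Q_1$. Hence $\bar Q_p=\langle G,G'\rangle\bar Q_{p-1}$ for $p\ge k+k'+2$, and in particular for $p\ge\nu+1$. Therefore

$$\bar Q_{2\nu}=\big(\langle G,G'\rangle\bar Q_1\big)^\nu. \tag{5.2}$$

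*Step 2.* We show that (5.2) is zero. We may assume that $G$ and $G'$ are nonzero. Let $E$ be the sum of $G$ and a complement of $Z$, and define $E'$ likewise. Then

$$\langle\mathbb C^I,G'\rangle=\langle E,G'\rangle,\qquad\langle G,\mathbb C^J\rangle=\langle G,E'\rangle. \tag{5.3}$$

Let $W$ be the subring of $\operatorname{Sym}(E\oplus E')$ generated by $W_1=GEG'E'$. In bases extending bases of $G$ and $G'$, the space $W_j$ is spanned by the monomials of bidegree $(2j,2j)$ that have degree at least $j$ in each of $G$ and $G'$. Hence $W$ is a normal semigroup ring. Its dimension is $\dim E+\dim E'-1\le\nu$.

By (5.1), the rule $ee'\mapsto\langle e,e'\rangle$ defines a homomorphism $\pi:W\to\bar Q$. By (5.1) and (5.3), $\pi(W_1)=\langle G,G'\rangle\bar Q_1$.

Suppose that $W_1\cap\ker\pi$ has a common projective zero. Evaluation at this zero induces a functional $\varphi$ on $\pi(W_1)$. Since $W$ is a quotient of a four-fold Segre ring, there are nonzero linear forms $\alpha,\beta,\alpha',\beta'$ with

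$$\varphi(\pi(geg'e'))=\alpha(g)\beta(e)\alpha'(g')\beta'(e').$$

Fix $g,g'$ with $\alpha(g)=\alpha'(g')=1$. By (5.3), write $\langle x,g'\rangle=\sum_i\langle s_i,g_i'\rangle$ with $s_i\in E$ and $g_i'\in G'$. Likewise write $\langle g,y\rangle=\sum_j\langle g_j,s_j'\rangle$ with $g_j\in G$ and $s_j'\in E'$. Then (5.1) gives

$$\varphi\big(\langle g,g'\rangle\langle x,y\rangle\big)=\Big(\sum_i\beta(s_i)\alpha'(g_i')\Big)\Big(\sum_j\alpha(g_j)\beta'(s_j')\Big).$$

The first factor depends only on $x$ and the second only on $y$. On $E\times E'$ the product is $\beta(x)\beta'(y)$, so it is not identically zero.

Thus the functional $v\mapsto\varphi(\langle g,g'\rangle v)$ on $\bar Q_1$ is a vector $d$ with $\ell(d)=0$ and $\operatorname{rank}M(d)=1$. This contradicts (1.2). Hence $W/(W_1\cap\ker\pi)$ is finite-dimensional. By (F2) and (F3), it vanishes in degree $\nu$. So $\bar Q_{2\nu}=0$.

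*Step 3.* We return from $\bar Q$ to $Q$ by a hyperplane section argument of a standard kind (compare [4]). Since $\bar Q$ vanishes from degree $2\nu$ on, the syzygies among $\ell$ and the minors are generated in degrees at most $2\nu+1$. Their coefficients of $\ell$ generate the ideal $(\mathcal I:\ell)$, which is thus generated in degrees at most $2\nu$.

The module $(\mathcal I:\ell)/\mathcal I$ is annihilated by $\mathcal I+(\ell)$, and hence by $S_{2\nu}$. So it vanishes from degree $4\nu$ on.

By Lemma 2.2, $H$ is finite-dimensional. Its elements of top degree are annihilated by $\ell$ and so belong to this module. Hence $H_p=0$ for $p\ge4\nu$. □

### 5.3. An example

Let $I=J=m+1$ and $R=m^2$, with $m\ge4$. The projective variety of rank-1 matrices has codimension $R$. By the general position theorem [1, Chapter III], a general projective subspace of dimension $R$ meets it in a reduced finite set, any $R+1$ points of which are linearly independent.

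The span of $R$ of these points therefore meets the variety in just those $R$ reduced points. For the corresponding pair, some $U_p$ has full column rank. This is a Zariski open condition. Hence almost all real pairs of this size are stably unique, with $c=m^2-m-1$.

For such a pair, $Q$ is the quotient of the ring in (F1) by $2m+1$ linear forms. By (F3), the null space of $U_p$ has dimension

$$\dim Q_p-R\ \ge\ \binom mp^2-m^2.$$

This is positive for $2\le p\le m-2$, which completes the proof of Theorem 5.1.

## 6. Uniqueness in Indscal

The Indscal model [3] imposes $B=A$. When $C$ has full column rank, its uniqueness is equivalent to (1.2) for $(A,A)$; see [20, Section 5]. The upper bounds above therefore apply to this pair.

Symmetry also permits a simpler reduction, by deleting columns, which has linear size even for ordinary uniqueness. Let $r(D)$ be the rank of the columns of $A$ indexed by $D$.

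**Theorem 6.1.** *Let $k_A\ge2$ and $r_A=R-c$. Let $D_0$ be a set of largest size among those minimizing $3r(D)-2|D|$, and let $A_0$ consist of the corresponding columns. Then $|D_0|\le3c$. Condition (1.2) holds for $(A,A)$ if and only if it holds for $(A_0,A_0)$, where it is vacuous if $D_0$ is empty.*

**Proof.** Comparison with the empty set gives $|D_0|\le3(|D_0|-r(D_0))\le3c$. A violation of (1.2) for $A_0$ is also one for $A$.

Conversely, let $d$ violate (1.2) for $A$. Suppose that it has $s\ge1$ nonzero entries outside $D_0$. Let $\rho$ be the rank of these $s$ columns modulo the column space of $A_0$. The choice of $D_0$ gives $3\rho>2s$. Projecting out that column space on both sides and applying Sylvester's rank inequality gives $2\rho-s\le1$.

These inequalities force $s=\rho=1$. Let $d_0$ be the restriction of $d$ to $D_0$. Then

$$\operatorname{rank}M(d)=1+\operatorname{rank}\big(A_0\operatorname{diag}(d_0)A_0^T\big).$$

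So the last matrix is zero. Since $d_0\ne0$ and no column of $A$ is zero, we have $\omega(d_0)\ge2$. Hence (1.2) fails for $A_0$. □

The set $D_0$ depends only on the ranks of column subsets. It can be found by submodular minimization [11].

## 7. Discussion

When $C$ has full column rank and $k_B\ge2$, the corank of $A$ alone controls the size of the uniqueness problem. In the worst case, stable uniqueness requires exactly $3c$ components and a linearization of degree of order $\sqrt c$. Ordinary uniqueness requires a number of components of order $c^2$. The roles of $A$ and $B$ may be interchanged.

Theorems 3.1 and 4.1 are statements of Helly type for conditions (2.3) and (2.2), comparable to the theorem of Polyanskii [18] on common eigenvectors. Section 4.2 explains why they differ. There can be many isolated alternatives, each blocked by a single column of $B$ that lies exactly in a special position. All of those columns must then be retained, and an arbitrarily small change in any one of them can destroy uniqueness.

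The constant in Theorem 3.1 is exact. In Theorems 4.1 and 5.1 we have determined only the order of growth, and the best constants remain open. The lower bounds concern the reductions (1.3) and the matrices $U_p$, not arbitrary tests. Finally, stability refers to complex perturbations also for real data. A real pair that is unique only over $\mathbb R$ is covered by Theorem 4.1, but no $U_p$ certifies it.
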